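\documentclass[conference]{IEEEtran}
\usepackage{amssymb,mathtools}
\newcommand{\ve}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\begin{document}
\title{A Round-Robin Proof of the Coding Theorem for Sequential Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from the work of Zhu \textit{et al.} \cite{zhu} on coded sequential computation, we give a simpler proof of their coding theorem. Each matrix is encoded by one polynomial, and the evaluations are dealt to the processors in turn. A single counting fact then gives both the storage bound and the recovery guarantee. We also examine the accompanying converse for linear schemes, which turns out to be false for every system with at least four processors. We prove it for the schemes that encode the matrices separately, and we determine exactly which configurations general linear schemes can achieve. The proofs use only polynomial interpolation and dimension counting.
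\end{abstract}

\section{Introduction}
\label{sec:intro}

A computation that is spread over many processors can be held up by the slowest of them. Redundancy removes the need to wait for these ``stragglers''. Lee \textit{et al.} \cite{lee} used maximum distance separable (MDS) codes to recover a matrix-vector product from any sufficiently large set of processors, and Ferdinand and Draper \cite{ferdinand} let the answer improve as more processors report. Zhu \textit{et al.} \cite{zhu} formulated the general problem, in which any $\ell$ processors must deliver the first $\ell$ products on a list. Their main result is a coding theorem \cite[Thm.~1]{zhu}, which gives a sufficient condition on the sizes of the products. They also state, with a proof sketch, that the condition is necessary for linear schemes \cite[Thm.~2]{zhu}.

The same recovery requirement appears in priority encoding transmission \cite{pet} and in symmetrical multilevel diversity coding \cite{roche,yeung}. When symbols may be subdivided freely, it is optimal there to protect each source with its own MDS code. Jiang \textit{et al.} \cite{jiang} give a streamlined treatment of this fact through entropy inequalities related to Han's \cite{han}. In the problem of \cite{zhu} a processor stores a whole number of rows, and the content of the coding theorem lies in how it handles the rounding.

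In this paper, we prove the coding theorem at full strength by a shorter argument. The only earlier proof we know is that of \cite{zhu}. It cuts each matrix into full blocks and a remainder, and uses different codes, placement rules and recovery arguments for the two kinds of block. Our proof has no blocks and one placement rule. Its ingredients are standard. Spreading one long MDS codeword over several nodes is the usual device in diversity coding \cite[Sec.~2.1.2]{jiang} and storage allocation \cite{leong}, and filling the processors cyclically is a form of McNaughton's wrap-around rule \cite{mcnaughton}.

The converse cannot be proved as stated, because it has a counterexample with four processors and two rows of data. We show when it does hold and replace it by a necessary and sufficient condition. To our knowledge, neither the counterexample nor the necessity of the new condition has appeared before.

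\section{The Round-Robin Argument: an Overview}
\label{sec:overview}

Suppose that a product with $k$ entries must be recovered from any $i$ of $L$ processors. Put $c=\lceil k/i\rceil$. If no processor holds more than $c$ coded entries, then the $L-i$ stragglers withhold at most $(L-i)c$ of them. An MDS code of length
\begin{align*}
k+(L-i)c
\end{align*}
is therefore long enough. This length is at most $cL$, so an even spread does put at most $c$ entries on each processor.

What remains is to spread every codeword evenly while keeping the total load even as well. Dealing the codewords one after another, like cards, does both. The reason is the following fact.

\medskip
\noindent$(\ast)$ \textit{An interval of at most $cL$ consecutive integers contains at most $c$ members of each residue class modulo $L$.}
\medskip

Indeed, $c+1$ members of one class span at least $cL+1$ consecutive integers. We apply $(\ast)$ to the list of all coded rows to bound the storage, and to each codeword to bound the loss.

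\section{Coding for Sequential Multiplication}
\label{sec:coding}

We use the model of \cite{zhu}. Fix positive integers $L,n,m$, and write $[\ell]=\{1,\ldots,\ell\}$. The user has matrices $\ve A_i\in\mathbb R^{k_i\times m}$, $i\in[L]$, where $k_i\geq0$. Processor $j\in[L]$ stores
\begin{align*}
\ve B_j=\mathcal E_j(\ve A_1,\ldots,\ve A_L)\in\mathbb R^{n\times m}
\end{align*}
and answers a query $\ve z\in\mathbb R^m$ with $\ve B_j\ve z$. The decoder knows which processors have answered and may use $\ve z$. It learns about the matrices only through the answers.

\begin{property}[Sequential computation]
For all $\ve A_1,\ldots,\ve A_L$, all $\ve z$ and all $\ell\in[L]$, the answers of any $\ell$ distinct processors determine $\ve A_1\ve z,\ldots,\ve A_\ell\ve z$.
\label{property:sequential}
\end{property}

A configuration $(k_1,\ldots,k_L)$ is \textit{feasible} if some encoders $\mathcal E_j$ have this property. A scheme is \textit{linear} if every $\mathcal E_j$ is a linear map. A linear scheme is \textit{separate} if each stored row depends on at most one of the matrices $\ve A_i$.

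The cost assigned to $\ve A_i$ in \cite{zhu} is
\begin{align*}
s_i:=
\begin{cases}
Lk_i/i &\text{if } i\mid k_i,\\
L\lfloor k_i/i\rfloor+L-i+(k_i\bmod i) &\text{otherwise.}
\end{cases}
\end{align*}
Substituting $k_i\bmod i=k_i-i\lfloor k_i/i\rfloor$ shows that in both cases
\begin{align}
s_i=k_i+(L-i)c_i,\qquad c_i:=\lceil k_i/i\rceil .
\label{eq:si}
\end{align}
This is the code length found in Section \ref{sec:overview}.

\subsection{The round-robin scheme}
\label{sec:scheme}

\textbf{Coding scheme:} Cut the integers $1,\ldots,\sum_i s_i$ into consecutive intervals $I_1,\ldots,I_L$ with $|I_i|=s_i$. For each $t\in I_i$, give the row
\begin{align}
(1,t,\ldots,t^{k_i-1})\,\ve A_i
\label{eq:row}
\end{align}
to the processor $j\equiv t\pmod L$. Unused rows are set to zero.

The product of the row (\ref{eq:row}) with $\ve z$ is $p_i(t)$, where $p_i$ is the polynomial of degree less than $k_i$ with coefficient vector $\ve A_i\ve z$.

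\textbf{Example:} Take $L=4$, $n=3$ and the configuration $(0,3,3,1)$, as in \cite{zhu}. Then $(s_1,\ldots,s_4)=(0,7,4,1)$, and the answers are the columns of
\begin{align*}
\begin{array}{cccc}
\ve B_1\ve z&\ve B_2\ve z&\ve B_3\ve z&\ve B_4\ve z\\ \hline
p_2(1)&p_2(2)&p_2(3)&p_2(4)\\
p_2(5)&p_2(6)&p_2(7)&p_3(8)\\
p_3(9)&p_3(10)&p_3(11)&p_4(12)
\end{array}
\end{align*}
Any two columns give at least three values of $p_2$, any three give three values of $p_3$, and all four give the constant $p_4$.

\begin{theorem}[Coding theorem of Zhu et al.]
If
\begin{align}
\sum_{i=1}^L s_i\leq nL,
\label{eq:achievable}
\end{align}
then $(k_1,\ldots,k_L)$ is feasible, and it is achieved by a separate linear scheme.
\label{thm:coding}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}[Storage]
The proof in \cite{zhu} places the remainder blocks on arbitrary processors and checks only the total number of rows. Some rule is needed at this step. For $L=3$, $n=1$ and the configuration $(0,1,1)$, an arbitrary placement may put $\ve A_2$ and $\ve A_3$ on the same processor. Round-robin dealing settles this point with no extra work.
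\end{remark}

\begin{remark}[Choice of code]
Theorem \ref{thm:coding} concerns exact recovery, and we chose (\ref{eq:row}) for brevity. The proof works with any real $(s_i,k_i)$ MDS code, including a systematic one. For numerical decoding, the shorter codes of \cite{zhu} may be preferable.
\end{remark}

\subsection{The converse}
\label{sec:converse}

The sketch of \cite[Thm.~2]{zhu} first asserts that every linear scheme can be made separate, and then treats separate schemes by an integer program. The first step fails, as Example 1 below shows. The conclusion of the second step is correct, and it follows from (\ref{eq:si}) by sorting.

\begin{theorem}[Converse for separate schemes]
Every configuration achieved by a separate linear scheme satisfies (\ref{eq:achievable}).
\label{thm:separate}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

A general scheme can do better by moving rows to an earlier level, where they fill space left over by rounding. The next theorem shows that linear schemes can gain in no other way. Write $h_\ell:=k_1+\cdots+k_\ell$.

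\begin{theorem}[Exact condition for linear schemes]
A linear scheme achieves $(k_1,\ldots,k_L)$ if and only if there are integers $n_1,\ldots,n_L\geq0$ with $\sum_i n_i\leq n$ and
\begin{align}
h_\ell\leq\sum_{i=1}^{\ell} i\,n_i\quad\text{for all }\ell\in[L].
\label{eq:exact}
\end{align}
\label{thm:exact}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Condition (\ref{eq:exact}) says that the data fit, in order, into a stack of MDS codewords of length $L$, of which $n_i$ have dimension $i$. Such stacks are well known in packet transmission \cite{pet,puri,mohr}, so the contribution of the theorem is the ``only if'' part. The dimension count in its proof is a linear analogue of Han's inequality \cite{han}. The usual averaging over subsets would lose the integrality of the $n_i$. We follow a single chain of subsets instead, chosen like the smallest-last ordering of a graph \cite{matula}.

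\begin{corollary}
Every configuration achieved by a linear scheme satisfies
\begin{align}
\sum_{i=1}^L \frac{k_i}{i}\leq n .
\label{eq:fractional}
\end{align}
It also satisfies (\ref{eq:achievable}) if $L\leq3$, or if $i\mid k_i$ for all $i$.
\label{cor:cases}
\end{corollary}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Inequality (\ref{eq:fractional}) is the counterpart in this model of the known bound of \cite{pet,roche}.

\section{The Feasibility Conditions: Examples}
\label{sec:examples}

\subsection{Choosing the integers $n_i$}

Theorem \ref{thm:exact} can be tested in one pass. For $\ell=1,\ldots,L$ in turn, take the least value that (\ref{eq:exact}) permits:
\begin{align*}
n_\ell^*:=\max\Big\{0,\Big\lceil\frac1\ell\Big(h_\ell-\sum_{i<\ell}i\,n_i^*\Big)\Big\rceil\Big\}.
\end{align*}
This choice minimizes $\sum_i n_i$. To see this, let another nonnegative integer solution of (\ref{eq:exact}) first differ from it at index $\ell$, so that $n_\ell>n_\ell^*$. Move the excess to $n_{\ell+1}$, or discard it if $\ell=L$. This preserves (\ref{eq:exact}) and does not increase the sum, and at most $L$ such moves lead to $(n_i^*)$. A linear scheme therefore exists exactly when $\sum_i n_i^*\leq n$.

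\subsection{Comparing the conditions}

\textit{Example 1 (condition (\ref{eq:achievable}) is not necessary):} Let $L=4$ and $n=1$, take the configuration $(0,1,1,0)$, and store
\begin{align*}
\ve B_j=\ve A_2+j\ve A_3,\qquad j=1,\ldots,4 .
\end{align*}
This scheme is linear, and any two answers determine both $\ve A_2\ve z$ and $\ve A_3\ve z$. Thus Property \ref{property:sequential} holds. However,
\begin{align*}
\sum_i s_i=3+2=5>4=nL,
\end{align*}
which contradicts \cite[Thm.~2]{zhu}.

For any $L\geq4$ and $n\geq1$, take $(n-1,1,1,0,\ldots,0)$ and let processor $j$ store $\ve A_1$ together with $\ve A_2+j\ve A_3$. Property \ref{property:sequential} holds again, while $\sum_i s_i=nL+L-3>nL$. In view of Corollary \ref{cor:cases}, the converse of \cite{zhu} is true for a system $(n,L)$ if and only if $L\leq3$. The optimization method of \cite{zhu} uses only the coding theorem and is unaffected.

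\textit{Example 2 (condition (\ref{eq:fractional}) is not sufficient):} Let $L=4$ and $n=1$, and take $(0,1,0,2)$. Then $\sum_i k_i/i=1$, but $(n_i^*)=(0,1,0,1)$ has sum $2$. No linear scheme exists.

\section{Appendix}

\begin{IEEEproof}[Proof of Theorem \ref{thm:coding}]
Use the scheme of Section \ref{sec:scheme}, which is linear and separate. The labels $t$ form an interval of at most $nL$ integers, so by $(\ast)$ each processor receives at most $n$ rows.

Since $k_i\leq ic_i$, equation (\ref{eq:si}) gives $|I_i|\leq c_iL$. By $(\ast)$, each processor computes at most $c_i$ values of $p_i$. Once $i$ or more processors have answered, the user therefore knows $p_i$ at no fewer than $s_i-(L-i)c_i=k_i$ distinct points. As $\deg p_i<k_i$, these values determine its coefficient vector $\ve A_i\ve z$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:separate}]
Fix $i$ and $\ve z\neq\ve 0$. Let $r_j$ be the number of rows of $\ve B_j$ that depend on $\ve A_i$, and number the processors so that $r_1\leq\cdots\leq r_L$. Set the other matrices to zero. The answers of the first $i$ processors are then a linear function of $\ve A_i$ of rank at most $r_1+\cdots+r_i$. They determine $\ve A_i\ve z$, so the kernel of this function lies in the kernel of $\ve A_i\mapsto\ve A_i\ve z$, a map of rank $k_i$. Hence $r_1+\cdots+r_i\geq k_i$. This forces $r_i\geq c_i$, and so
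\begin{align*}
\sum_{j=1}^L r_j\geq k_i+(L-i)c_i=s_i .
\end{align*}
Each of the $nL$ stored rows is counted for at most one $i$. Summing over $i$ gives (\ref{eq:achievable}).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Suppose first that the $n_i$ exist. The configuration $k_i':=i\,n_i$ has costs $Ln_i$, so Theorem \ref{thm:coding} gives a linear scheme for it. List the rows of $\ve A_1,\ldots,\ve A_L$ in order, append zero rows as needed, and cut the list into matrices $\ve A_1',\ldots,\ve A_L'$ with $k_1',\ldots,k_L'$ rows. By (\ref{eq:exact}), every row of $\ve A_1,\ldots,\ve A_\ell$ occurs in $\ve A_1',\ldots,\ve A_\ell'$. Encoding the $\ve A_i'$ therefore gives Property \ref{property:sequential}.

Conversely, take a linear scheme with Property \ref{property:sequential} and fix $\ve z\neq\ve 0$. Regard the entries of all the products as linear functionals of the tuple $(\ve A_1,\ldots,\ve A_L)$. Let $V_j$ be the span of the entries of $\ve B_j\ve z$, so that $\dim V_j\leq n$, and put $V_S:=\sum_{j\in S}V_j$. Let $W_\ell$ be the span of the entries of $\ve A_1\ve z,\ldots,\ve A_\ell\ve z$. These are nonzero functionals of different rows, so $\dim W_\ell=h_\ell$.

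Let $|S|=\ell$. A tuple annihilated by $V_S$ produces the same answers on $S$ as the zero tuple, so by Property \ref{property:sequential} it is annihilated by $W_\ell$. By finite-dimensional duality,
\begin{align}
W_\ell\subseteq V_S\quad\text{whenever }|S|=\ell .
\label{eq:contain}
\end{align}

For a subspace $U$, define the gain from processor $j$ by
\begin{align*}
g_j(U)&:=\dim(U+V_j)-\dim U\\
&\phantom{:}=\dim V_j-\dim(U\cap V_j).
\end{align*}
The second expression shows that enlarging $U$ cannot increase $g_j(U)$. Now renumber the processors from last to first. When a set $S$ of $\ell$ processors is still unnumbered, give the number $\ell$ to a $j\in S$ that minimizes $g_j(V_{S\setminus\{j\}})$. Then
\begin{align}
d_\ell:=g_\ell(V_{[\ell-1]})=\min_{j\in[\ell]}g_j(V_{[\ell]\setminus\{j\}})
\label{eq:min}
\end{align}
and $\dim V_{[\ell]}=d_1+\cdots+d_\ell$. Set $d_{L+1}:=0$. For $\ell<L$,
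\begin{align*}
d_{\ell+1}\leq g_\ell(V_{[\ell+1]\setminus\{\ell\}})\leq g_\ell(V_{[\ell-1]})=d_\ell .
\end{align*}
Hence the integers $n_i:=d_i-d_{i+1}$ are nonnegative, and their sum is $d_1=\dim V_1\leq n$.

Fix $\ell<L$. Start from $W_\ell$ and add $V_1,\ldots,V_\ell$ one at a time. By (\ref{eq:contain}), the space $W_\ell+V_{[j-1]}$ reached before step $j$ lies in $V_{[\ell+1]\setminus\{j\}}$. By (\ref{eq:min}), step $j$ therefore raises the dimension by at least $d_{\ell+1}$. The final space is $V_{[\ell]}$, again by (\ref{eq:contain}). Thus
\begin{align*}
h_\ell+\ell\,d_{\ell+1}\leq d_1+\cdots+d_\ell .
\end{align*}
This also holds for $\ell=L$, because $W_L\subseteq V_{[L]}$. Rearranging,
\begin{align*}
h_\ell\leq\sum_{j=1}^{\ell}(d_j-d_{\ell+1})=\sum_{j=1}^{\ell}\sum_{i=j}^{\ell}n_i=\sum_{i=1}^{\ell}i\,n_i ,
\end{align*}
which is (\ref{eq:exact}).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary \ref{cor:cases}]
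Multiply (\ref{eq:exact}) by $\frac1\ell-\frac1{\ell+1}$ for $\ell<L$ and by $\frac1L$ for $\ell=L$, and add. The weights with $\ell\geq i$ sum to $1/i$, so $\sum_i k_i/i\leq\sum_i n_i\leq n$. Next, (\ref{eq:si}) gives
\begin{align*}
\sum_i s_i=L\sum_i\frac{k_i}{i}+\sum_i(L-i)\Big(c_i-\frac{k_i}{i}\Big).
\end{align*}
The last sum is zero if $i\mid k_i$ for all $i$. Its terms with $i=1$ and $i=L$ always vanish, so it is at most $1/2$ if $L\leq3$. In either case the integer $\sum_i s_i$ is at most $nL+1/2$, and (\ref{eq:achievable}) follows.
\end{IEEEproof}

\end{document}
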